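**Research Article**

Claude

*Autonomous unpublished manuscript*

# Necessary and Sufficient Conditions on the Perturbed Mapping in an Iteration Scheme for a Finite Family of Nonexpansive Mappings

We ask which Lipschitzian mappings $F$ can serve as the perturbed mapping in the $W$-mapping scheme of Liou, Yao, and Chen. The nonexpansive mappings (with a common fixed point), the initial point, and the vanishing nonsummable steps are arbitrary, and the weights stay in a compact subinterval of $(0,1)$. We prove that all bounded orbits are relatively compact if and only if $F$ is of Browder's class $(S_+)$. If the Hilbert space is infinite-dimensional and $F$ is $C^1$ and vanishes on no segment, then all bounded orbits converge strongly if and only if $F$ is of class $(S_+)$ and strictly quasimonotone. The smoothness assumption cannot be dropped. We also give exact criteria for gradients of convex functions and, with square summable steps, for pseudomonotone mappings.

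## 1. Introduction and preliminaries

Throughout, $H$ is a real Hilbert space, $\rightharpoonup$ denotes weak convergence, and $P_K$ is the projection onto a closed convex set $K$. Consider nonexpansive mappings $T_1,\dots,T_N:H\to H$ with $C:=\bigcap_{i=1}^N\operatorname{Fix}(T_i)\neq\emptyset$. Their $W$-mapping [2] with weights $\alpha_{n1},\dots,\alpha_{nN}$ is given by

$$U_{n0}=I,\qquad U_{ni}=\alpha_{ni}T_iU_{n,i-1}+(1-\alpha_{ni})I,\qquad W_n=U_{nN}.\tag{1.1}$$

For a $k$-Lipschitzian mapping $F:H\to H$, called the perturbed mapping, Liou, Yao, and Chen [1] studied the scheme

$$x_{n+1}=\beta x_n+(1-\beta)\big[W_nx_n-\lambda_n\mu F(W_nx_n)\big],\quad n\ge0.\tag{1.2}$$

It is a form of the hybrid steepest descent method [3, 4] for the problem

$$VI(F,C):\quad\text{find }x^*\in C\text{ with }\langle Fx^*,x-x^*\rangle\ge0\quad\forall x\in C.\tag{1.3}$$

We fix $N\ge1$, $\beta\in(0,1)$, $\mu>0$, and weights with $0<a\le\alpha_{ni}\le b<1$. The mapping $F$ is always $k$-Lipschitzian. An *orbit* is a sequence (1.2) generated by any family with $C\ne\emptyset$, any $x_0\in H$, and any steps satisfying

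$$\lambda_n\in[0,1),\qquad\lambda_n\to0,\qquad\sum_n\lambda_n=\infty.\tag{1.4}$$

With these conventions, the result of [1] reads as follows.

**Theorem 1.1** (see [1]). *Suppose that $F$ is $\eta$-strongly monotone, $\mu<2\eta/k^2$, and $\alpha_{ni}-\alpha_{n-1,i}\to0$ for each $i$. Then every orbit converges strongly to the solution of (1.3).*

The bounds $a,b$ are not printed in the theorem of [1], but some restriction on the weights is needed. For $N=1$, $H=\mathbb R$, $T_1=0$, $Fx=x-1$, and summable weights, the iterates tend to $1\notin C$.

Other work gives further sufficient conditions. For a related $W$-mapping scheme with a contraction, Sulaver [5] requires no condition on the differences of the weights. Suzuki [6] treats viscosity iterations in which $I-F$ is a Meir–Keeler contraction. Without strong monotonicity, Ogura and Yamada [7] show that the distance to the solution set tends to zero for certain finite-dimensional convex problems. Hishinuma and Iiduka [8] study a normalized subgradient version for quasiconvex functions. In continuous time, Attouch and Czarnecki [9] allow monotone operators, under an integrability condition linking the parameters to the constraint. We know of no converse to such results, and so we ask the following.

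**Questions 1.2.**

(i) Which property of $F$ is responsible for convergence in norm, as opposed to weak convergence?

(ii) If the scheme converges for every family, must $F$ be monotone in some sense?

Theorem 2.1 answers (i) with no monotonicity assumption. Theorems 2.3 and 2.4 answer (ii) affirmatively for $C^1$ mappings in infinite dimensions, and Example 2.6 answers it negatively for general Lipschitzian mappings. The results concern bounded orbits. By Lemma 1.7, this is no restriction for a class of coercive mappings containing all strongly monotone ones.

We need some terminology. The mapping $F$ is of *class $(S_+)$* [10] if

$$u_j\rightharpoonup u,\quad\limsup_j\langle Fu_j,u_j-u\rangle\le0\quad\Longrightarrow\quad u_j\to u.\tag{1.5}$$

This is automatic in finite dimensions, and it holds for the sum of a strongly monotone mapping and a compact mapping. The mapping $F$ is *pseudomonotone*, respectively *quasimonotone*, if for all $x,y\in H$,

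$$\begin{aligned}\langle Fx,y-x\rangle\ge0&\ \Longrightarrow\ \langle Fy,y-x\rangle\ge0,\\ \text{respectively}\quad\langle Fx,y-x\rangle>0&\ \Longrightarrow\ \langle Fy,y-x\rangle\ge0.\end{aligned}\tag{1.6}$$

Monotone mappings are pseudomonotone, and pseudomonotone mappings are quasimonotone. A *segment* always has distinct endpoints. We call a segment $[x,y]$ *flat* if $\langle Fz,y-x\rangle=0$ for every $z\in[x,y]$. A quasimonotone mapping without flat segments is *strictly quasimonotone* [11].

The first two lemmas are classical.

**Lemma 1.3** (see [12]). *If $T:H\to H$ is nonexpansive, $u_j\rightharpoonup u$, and $u_j-Tu_j\to0$, then $Tu=u$.*

**Lemma 1.4** (see [13]). *Let $K\subset H$ be nonempty, compact, and convex, and let $G(u)\subset K$ be closed for each $u\in K$. If $\operatorname{conv}\{u_1,\dots,u_m\}\subset\bigcup_iG(u_i)$ for all $u_1,\dots,u_m\in K$, then $\bigcap_{u\in K}G(u)\ne\emptyset$.*

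From now on we write

$$y_n=W_nx_n,\qquad t_n=(1-\beta)\mu\lambda_n,\qquad r(x)=\max_i\|x-T_ix\|.$$

The letter $M$ stands for constants independent of $n$. The next lemma uses the descent estimate for $W$-mappings; compare [5, Theorem 3.1].

**Lemma 1.5.** *There is $c>0$ such that, for every $p\in C$,*

$$\|x_{n+1}-p\|\le\|x_n-p\|+t_n\|Fy_n\|,\tag{1.7}$$

$$\begin{aligned}\|x_{n+1}-p\|^2\le{}&\|x_n-p\|^2-c\big(r(x_n)^2+\|x_n-y_n\|^2\big)\\&-2t_n\langle Fy_n,y_n-p\rangle+\frac{t_n^2}{1-\beta}\|Fy_n\|^2.\end{aligned}\tag{1.8}$$

*Proof.* Put $h_0=0$, $h_i=T_iU_{n,i-1}x_n-x_n$, and $D_i=\|x_n-p\|^2-\|U_{ni}x_n-p\|^2$. By (1.1),

$$D_i\ge\alpha_{ni}D_{i-1}+\alpha_{ni}(1-\alpha_{ni})\|h_i\|^2,$$

so $D_N\ge a^N(1-b)\sum_i\|h_i\|^2$. In particular $\|y_n-p\|\le\|x_n-p\|$, which gives (1.7).

Also $\|T_ix_n-x_n\|\le\|h_i\|+\|h_{i-1}\|$ and $\|y_n-x_n\|\le\|h_N\|$. Expanding the right side of

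$$\|x_{n+1}-p\|^2\le\beta\|x_n-p\|^2+(1-\beta)\|y_n-p-\lambda_n\mu Fy_n\|^2$$

now gives (1.8) with $c=(1-\beta)a^N(1-b)/3$. □

The selection of indices in the following lemma adapts an idea of Maingé [14].

**Lemma 1.6.** *Let $\{x_n\}$ be a bounded orbit, let $K\subset C$ be nonempty, closed, and convex, and put $\rho=\limsup_nd(x_n,K)$. Along some subsequence,*

$$d(x_n,K)\to\rho,\qquad r(x_n)\to0,\qquad\limsup\,\langle Fx_n,x_n-P_Kx_n\rangle\le0.\tag{1.9}$$

*In particular, the limit of a strongly convergent orbit solves (1.3).*

*Proof.* Put $d_n=d(x_n,K)^2$ and $p_n=P_Kx_n$. By (1.8) with $p=p_n$, we have $d_{n+1}\le d_n+Mt_n$. We claim that for each $\varepsilon>0$, infinitely many $n$ satisfy

$$d_n>\rho^2-\varepsilon,\qquad d_{n+1}>d_n-\varepsilon t_n.\tag{1.10}$$

Otherwise, for all large $n$, the first inequality implies $d_{n+1}\le d_n-\varepsilon t_n$. Since $\sum t_n=\infty$, there are then arbitrarily large $m$ with $d_m\le\rho^2-\varepsilon$. Once $Mt_n\le\varepsilon/2$ for $n\ge m$, induction gives $d_n\le\rho^2-\varepsilon/2$ for all $n\ge m$. This contradicts the definition of $\rho$.

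For the indices in (1.10), inequality (1.8) yields

$$c\big(r(x_n)^2+\|x_n-y_n\|^2\big)+2t_n\langle Fy_n,y_n-p_n\rangle<\varepsilon t_n+Mt_n^2,$$

and in particular $t_n>0$. Letting $\varepsilon\to0$, we obtain a subsequence along which $d_n\to\rho^2$, $r(x_n)\to0$, $x_n-y_n\to0$, and $\limsup\langle Fy_n,y_n-p_n\rangle\le0$. Since $F$ is Lipschitzian, (1.9) follows. For the last assertion, take $K=\{p\}$ with $p\in C$ arbitrary. □

**Lemma 1.7.** *An orbit is bounded in each of the following cases:*

(i) $\liminf_{\|x\|\to\infty}\langle Fx,x\rangle/\|x\|^2>0$;

(ii) *$\|T_Nx-p\|\le\kappa\|x-p\|+M$ for all $x$, where $p\in C$ and $0\le\kappa<1$.*

*Proof.* In case (i), fix $p\in C$. Since $F$ grows at most linearly, there is $R$ such that $\|y-\lambda_n\mu Fy-p\|\le\max\{\|y-p\|,R\}$ for all $y$ and all large $n$. Hence eventually $\|x_{n+1}-p\|\le\max\{\|x_n-p\|,R\}$.

In case (ii),

$$\|x_{n+1}-p\|\le\big[1-(1-\beta)a(1-\kappa)+kt_n\big]\|x_n-p\|+M,$$

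and $t_n\to0$. □

The next lemma rests on a perturbation argument familiar in generalized monotonicity; compare [15].

**Lemma 1.8.** *Let $F$ be quasimonotone and $\langle Fu,z-u\rangle>0$. Then there is $\gamma>0$ such that $\langle Fx,z-u\rangle\ge\gamma\|Fx\|$ whenever $\|x-z\|\le\gamma$.*

*Proof.* Choose $\gamma$ so that $\langle Fu',x-u'\rangle>0$ whenever $\|u'-u\|\le2\gamma$ and $\|x-z\|\le\gamma$. For these points $\langle Fx,x-u'\rangle\ge0$. Minimizing over $u'$ gives $\langle Fx,x-u\rangle\ge2\gamma\|Fx\|$, and the assertion follows. □

Finally, we describe the families used to prove necessity. They are

$$T_1=\dots=T_{N-1}=I,\qquad T_N=I-A,\qquad A=\sum_l\varepsilon_l(I-P_{K_l}).\tag{1.11}$$

Here the finitely or countably many closed convex sets $K_l$ share a point $p$, each $\varepsilon_l>0$, and $\sum\varepsilon_l<1$. The mapping $T_N$ is nonexpansive and $W_n=I-\alpha_{nN}A$. Moreover $C=\bigcap K_l$, because $\langle Ax,x-p\rangle\ge\sum\varepsilon_ld(x,K_l)^2$.

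Appending further terms of total weight $\omega$ changes $Ax$ by at most $\omega\|x-p\|$. For fixed $n$, $x_0$, and steps, induction shows that it changes $x_n$ by $O(\omega)$, uniformly in the appended sets. We can therefore *protect* an inequality $\|x_n-u\|<\delta$ by imposing a small positive bound on the total weight of all terms appended later.

## 2. Main results

We begin with Question 1.2(i).

**Theorem 2.1.** *Every bounded orbit is relatively compact if and only if $F$ is of class $(S_+)$. More precisely:*

(i) *if $F$ is of class $(S_+)$, then every bounded orbit is relatively compact, its set $L$ of cluster points is a connected subset of $C$, and*

$$x_n-y_n\to0,\qquad x_{n+1}-x_n\to0;\tag{2.1}$$

(ii) *otherwise, some bounded orbit with $\sum\lambda_n^2<\infty$ is not relatively compact.*

*Proof.* (i) Let $H_0$ be the closed span of the orbit and one point of $C$. The set $C_0=C\cap H_0$ is separable and convex. Choose compact convex sets $K_1\subset K_2\subset\cdots\subset C_0$ whose union is dense in $C_0$. The numbers $\rho_j=\limsup_nd(x_n,K_j)$ decrease to some $\rho\ge0$. We show that $\rho=0$.

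By Lemma 1.6, there are $n_1<n_2<\cdots$ such that $z_j=x_{n_j}$ and $w_j=P_{K_j}z_j$ satisfy

$$\big|\,\|z_j-w_j\|-\rho_j\big|<\frac1j,\qquad r(z_j)<\frac1j,\qquad\langle Fz_j,z_j-w_j\rangle<\frac1j.\tag{2.2}$$

For $m\le j$, the point $P_{K_m}z_j$ belongs to $K_j$. Hence

$$\|w_j-P_{K_m}z_j\|^2\le d(z_j,K_m)^2-\|z_j-w_j\|^2,$$

and so

$$\limsup_jd(w_j,K_m)^2\le\rho_m^2-\rho^2.\tag{2.3}$$

The right side tends to zero as $m\to\infty$, and each $K_m$ is compact. Thus $\{w_j\}$ is totally bounded. Passing to a subsequence, assume that $w_j\to w$ and $z_j\rightharpoonup z$. Lemma 1.3 gives $z\in C_0$.

For $u\in\bigcup K_m$ and large $j$, we have $\langle z_j-w_j,u-w_j\rangle\le0$. In the limit, $\langle z-w,u-w\rangle\le0$. By density this holds for $u=z$, so $z=w$. Now (2.2) gives $\limsup\langle Fz_j,z_j-z\rangle\le0$. By (1.5), $z_j\to z$, and therefore $\rho=\lim\|z_j-w_j\|=0$.

It follows that $\{x_n\}$ is totally bounded and $d(x_n,C)\to0$. Since $\|x_n-y_n\|\le2d(x_n,C)$, we obtain (2.1). Relative compactness and $x_{n+1}-x_n\to0$ imply that $L$ is connected.

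(ii) We turn the iterate through right angles by many small projections, a device underlying Hundal's example [16]. The mapping $F$ will act only at points where it barely reduces the norm.

After a translation, there are $v_j\rightharpoonup0$ with $\|v_j\|\to R>0$ and $\limsup\langle Fv_j,v_j\rangle\le0$. If $E$ is a finite-dimensional subspace, then $P_Ev_j\to0$. Normalizing $v_j-P_Ev_j$, we find for every $\delta>0$ a unit vector $e$ with

$$e\perp E,\qquad\langle F(Re),e\rangle\le\delta.\tag{2.4}$$

*Step 1: trial sequences.* In (1.11), take finitely many half-spaces $K_l=\{x:\langle x,\nu_l\rangle\le0\}$ with $\|\nu_l\|=1$. Denote their intersection by $K(A)$. A *trial sequence* is a sequence (1.2) for such an $A$ with only finitely many nonzero $\lambda_n$.

Suppose that $\lambda_n=0$ for $n\ge m$. For these $n$,

$$x_{n+1}=(I-\theta_nA)x_n,\qquad\theta_n=(1-\beta)\alpha_{nN},\tag{2.5}$$

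and $I-\theta_nA$ is nonexpansive. Since $Ax=\sum\varepsilon_l\langle x,\nu_l\rangle^+\nu_l$, we have $\|Ax\|^2\le\langle Ax,x\rangle\le\langle Ax,x-q\rangle$ for $q\in K(A)$. Therefore

$$\begin{aligned}\|x_{n+1}-q\|^2&\le\|x_n-q\|^2-\theta_n\langle Ax_n,x_n\rangle,\\ \|x_{n+1}\|^2&\ge\|x_n\|^2-2\theta_n\langle Ax_n,x_n\rangle.\end{aligned}$$

Thus $Ax_n\to0$. The sequence is bounded and lies in a finite-dimensional space, so it has a cluster point $z\in K(A)$. The first inequality shows that $x_n\to z$. Summing both inequalities gives

$$\|z\|^2\ge\|x_m\|^2-2\|x_m-q\|^2\qquad\forall q\in K(A).\tag{2.6}$$

*Step 2: adding one half-space.* Let $P$ be the projection onto another such half-space, and suppose that $u,Pu\in K(A)$. Let $z_\varepsilon$ be the limit of the trial sequence $\{x_n^\varepsilon\}$ obtained by appending $\varepsilon(I-P)$ to $A$. We claim that

$$\limsup_{\varepsilon\to0}\|z_\varepsilon-Pu\|\le\|z-u\|.\tag{2.7}$$

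Start the new recursion (2.5) from $u$ at a time $n\ge m$. It stays between $u$ and $Pu$, where $A$ vanishes, and it converges to $Pu$. Nonexpansiveness gives $\|z_\varepsilon-Pu\|\le\|x_n^\varepsilon-u\|$. Letting $\varepsilon\to0$ and then $n\to\infty$ proves (2.7).

*Step 3: turning the limit.* Let $0<R'<\|z\|$, and let $e$ be a unit vector orthogonal to $z$ and to all the $\nu_l$. We claim that finitely many additional half-spaces, of arbitrarily small total weight, bring the limit arbitrarily close to $R'e$.

Since $\cos^J(\pi/(2J))\to1$, the intermediate value theorem provides angles $0=\varphi_0\le\dots\le\varphi_J=\pi/2$ with $\prod_i\cos(\varphi_i-\varphi_{i-1})=R'/\|z\|$. Put $e_0=z/\|z\|$ and

$$u_i=\|z\|\Big(\prod_{l=1}^i\cos(\varphi_l-\varphi_{l-1})\Big)(\cos\varphi_i\,e_0+\sin\varphi_i\,e).$$

Then $u_0=z$, $u_J=R'e$, and every $u_i$ lies in the cone $K(A)$. The half-space with outer normal $\sin\varphi_i\,e_0-\cos\varphi_i\,e$ contains $u_i,\dots,u_J$, and its projection sends $u_{i-1}$ to $u_i$. Applying Step 2 for $i=1,\dots,J$ proves the claim.

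*Step 4: the orbit.* Put $R_j=R+1/j$ and $B=\sup_{\|u\|\le R+1}\|Fu\|$. Choose $0<\tau<(1-\beta)\mu$ with

$$2\tau(R+1)(k+1)+\tau^2B^2<R.$$

Begin with $A=0$, all $\lambda_n=0$, and $\|x_0\|>R_1$. At stage $j$, suppose that the current trial sequence has a limit $z$ with $\|z\|>R_j$.

By (2.4), choose a unit vector $f_j$ orthogonal to $z$, to the normals already used, and to $f_1,\dots,f_{j-1}$, with $\langle F(Rf_j),f_j\rangle\le1/j$. Then $\langle F(R_jf_j),f_j\rangle\le(k+1)/j$. The continuous function

$$\Phi_j(u)=\|u\|^2-\frac{2\tau}{j}\langle Fu,u\rangle-\frac{\tau^2}{j^2}\|Fu\|^2$$

therefore satisfies $\Phi_j(R_jf_j)>R_j^2-R/j^2\ge R_{j+1}^2$. By Step 3, we can append half-spaces so that the new limit $z'$ satisfies

$$\|z'-R_jf_j\|<R/2,\qquad\Phi_j(z')>R_{j+1}^2.$$

Next set $t_{n_j}=\tau/j$ at one index $n_j$ later than all those used before. As $n_j\to\infty$, we have $x_{n_j}\to z'$ and $x_{n_j+1}\to z'-(\tau/j)Fz'$. The right side of (2.6), with $m=n_j+1$ and $q=z'$, thus tends to $\Phi_j(z')$. For large $n_j$, the resulting trial sequence has a limit of norm greater than $R_{j+1}$, and

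$$\|x_{n_j}-R_jf_j\|<R/2.\tag{2.8}$$

Protect (2.8) and pass to the next stage.

The construction produces a family (1.11) and square summable steps satisfying (1.4). Their orbit satisfies (2.8) for every $j$. It is bounded by (2.8) and (1.7) with $p=0$, since $t_n=0$ off the indices $n_j$. The $f_j$ are orthonormal, so $\|x_{n_i}-x_{n_j}\|>(\sqrt2-1)R$ for $i\ne j$. Hence the orbit is not relatively compact. □

Compactness leads to the following convergence theorem. Together with Lemma 1.7(i), it contains Theorem 1.1 and removes its conditions on $\mu$ and on the differences of the weights.

**Theorem 2.2.** *Let $F$ be quasimonotone and of class $(S_+)$. If $C$ contains no flat segment, then every bounded orbit of the family converges strongly to a solution of (1.3).*

*Proof.* By Theorem 2.1, $K=\overline{\operatorname{conv}}\,L$ is a compact subset of $C$. We first find $p\in K$ such that

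$$\langle Fu,u-p\rangle\ge0\qquad\forall u\in K.\tag{2.9}$$

Put $G(u)=\{p\in K:\langle Fu,u-p\rangle\ge0\}$. Suppose that a convex combination $z=\sum\sigma_iu_i$ of points of $K$ lies in no $G(u_i)$. By Lemma 1.8, there is $\gamma>0$ such that, for all $x$ near $z$,

$$0=\sum_i\sigma_i\langle Fx,z-u_i\rangle\ge\gamma\|Fx\|.$$

Then a piece of the segment $[z,u_1]$ is flat, contrary to the hypothesis. So Lemma 1.4 applies and gives (2.9).

Let $z\in L\setminus\{p\}$. Since $[p,z]$ is not flat, (2.9) provides $u$ strictly between $p$ and $z$ with $\langle Fu,z-u\rangle>0$. The vector $z-p$ is a multiple of $z-u$ with factor greater than one. With $\gamma$ from Lemma 1.8, we obtain

$$\langle Fx,x-p\rangle\ge\frac\gamma2\|Fx\|\qquad\text{whenever }\|x-z\|<\frac\gamma2.$$

Given $\delta>0$, cover the compact set $\{z\in L:\|z-p\|\ge\delta\}$ by finitely many of these balls. By (2.1) and relative compactness, $y_n$ lies in their union whenever $n$ is large and $\|x_n-p\|\ge\delta$. Since $t_n\|Fy_n\|\to0$, inequality (1.8) gives $\gamma_\delta>0$ such that, for all large $n$,

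$$\|x_n-p\|\ge\delta\ \Longrightarrow\ \|x_{n+1}-p\|^2\le\|x_n-p\|^2-\gamma_\delta t_n\|Fy_n\|.\tag{2.10}$$

If $p\in L$, then (2.1) and (2.10) show that eventually $\|x_n-p\|\le2\delta$. As $\delta$ is arbitrary, $x_n\to p$.

If $p\notin L$, then (2.10) with small $\delta$ gives $\sum t_n\|Fy_n\|<\infty$. For $q\in L$, inequality (1.7) now shows that $\|x_n-q\|$ converges, necessarily to zero.

In both cases the limit solves (1.3) by Lemma 1.6. □

We turn to Question 1.2(ii). Oscillating solution paths are known for specially constructed convex problems [17]. Here $F$ is prescribed, and only the nonexpansive mappings can be adapted to it.

**Theorem 2.3.** *Suppose that every bounded orbit with $\sum\lambda_n^2<\infty$ converges strongly. Then:*

(i) *$F$ is of class $(S_+)$;*

(ii) *$F$ vanishes on every flat segment;*

(iii) *$F$ is quasimonotone, provided that it is $C^1$ and either $\dim H=\infty$, or $\dim H\ge2$ and $F$ has at most countably many zeros.*

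*Proof.* Assertion (i) follows from Theorem 2.1(ii). For the rest, fix $x_0$ and $\lambda_n=1/(n+2)$.

*Step 1.* Let $K_1\supset K_2\supset\cdots$ be nonempty compact convex sets. We show that one can choose solutions $q_j$ of $VI(F,K_j)$ forming a convergent sequence.

Choose the weights in (1.11) successively. The family built from the first $j$ terms has $C=K_j$. Its orbit is bounded by Lemma 1.7(ii) with $\kappa=1-\varepsilon_1$. By the hypothesis and Lemma 1.6, it converges to a solution $q_j$ of $VI(F,K_j)$. Take $n_j>n_{j-1}$ with $\|x_{n_j}-q_j\|<1/j$, and protect this inequality.

The orbit of the final family is bounded for the same reason, so it converges. Hence $\{q_j\}$ converges.

*Step 2.* Let $q\in H$, and let $e_1,e_2$ be orthonormal with $\langle Fq,e_2\rangle>0$. Identify $(s,v)\in\mathbb R^2$ with $q+se_1+ve_2$. On a small square $Q$ about the origin, the function

$$m(s,v)=\frac{\langle F(s,v),e_1\rangle}{\langle F(s,v),e_2\rangle}$$

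has a positive denominator and is Lipschitzian, say with constant $\Lambda$. We show that no solution of

$$g'(s)=-m(s,g(s)),\qquad g(0)=0,\tag{2.11}$$

is convex near $0$.

Suppose that $g$ is such a convex solution. For small $\ell>0$, define

$$g_j(s)=g(s)-3^{-j}\big(2\ell+(-1)^js\big),\qquad K_j=\Big\{(s,v):|s|\le\ell,\ g_j(s)\le v\le\max_{[-\ell,\ell]}g\Big\}.$$

On $[-\ell,\ell]$ we have $3^{-j}\ell\le g-g_j\le3^{1-j}\ell$. Thus the $K_j$ are compact, convex, and decreasing. Choose $\ell$ so small that $K_1\subset Q$ and $3\Lambda\ell<1$.

By (2.11),

$$g_j'(s)+m(s,g_j(s))=(-1)^{j+1}3^{-j}+\big[m(s,g_j(s))-m(s,g(s))\big].\tag{2.12}$$

The bracket has absolute value less than $3^{-j}$, so the left side has sign $(-1)^{j+1}$.

A solution $(s,v)$ of $VI(F,K_j)$ has $v=g_j(s)$, because $\langle F(s,v),e_2\rangle>0$. By (2.12), the inner product of $F(s,v)$ with the tangent $e_1+g_j'(s)e_2$ has sign $(-1)^{j+1}$. Testing the variational inequality at nearby points of the graph of $g_j$ forces $s=(-1)^j\ell$. No sequence of such solutions converges, contrary to Step 1.

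*Step 3.* Suppose that $F$ does not vanish identically on some flat segment. Choose a point $q$ of the segment, other than an endpoint, with $Fq\ne0$. Let $e_1$ be the direction of the segment and $e_2=Fq/\|Fq\|$. Then $g=0$ solves (2.11), contrary to Step 2. This proves (ii).

*Step 4.* Under the assumptions of (iii), suppose that

$$\langle Fx,y-x\rangle>0>\langle Fy,y-x\rangle.\tag{2.13}$$

Let $Z$ be the zero set of $F$. By (1.5), its intersections with closed balls are compact. If $\dim H=\infty$, the set $Z-[x,y]$ is therefore a countable union of compact sets. In the other case it is a countable union of segments. In both cases it has empty interior by Baire's theorem. After a small translation of $[x,y]$, we may assume that (2.13) holds and that $F$ has no zero on $[x,y]$.

Let $q$ be the first point of $[x,y]$, starting from $x$, at which $\langle Fq,y-x\rangle=0$. Take $e_1=(y-x)/\|y-x\|$ and $e_2=Fq/\|Fq\|$. The corresponding function $m$ is $C^1$ near the origin, and

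$$m(0,0)=0,\qquad m(s,0)>0\quad\text{for small }s<0.\tag{2.14}$$

A solution of $g'=-m(s,g)$ satisfies $g''=-(m_s-mm_v)$. If $m_s-mm_v$ were negative at some point near the origin, the solution through that point would be locally convex. Step 2, applied with that point as origin, excludes this. Hence $m_s\ge mm_v$ near the origin, a differential condition of the kind studied in [18]. It follows that

$$m(s,0)\exp\Big(-\int_0^sm_v(\sigma,0)\,d\sigma\Big)$$

is nondecreasing near $s=0$. This contradicts (2.14) and proves (iii). □

The two directions combine into exact criteria. Recall that $F$ is *cocoercive* if $\langle Fx-Fy,x-y\rangle\ge\nu\|Fx-Fy\|^2$ for some $\nu>0$ and all $x,y$.

**Theorem 2.4.**

(a) *Let $\dim H=\infty$, and let $F$ be $C^1$ and vanish on no segment. Every bounded orbit converges strongly if and only if $F$ is of class $(S_+)$ and strictly quasimonotone.*

(b) *Let $H$ be arbitrary and let $F$ be pseudomonotone. Every bounded orbit with $\sum\lambda_n^2<\infty$ converges strongly if and only if $F$ is of class $(S_+)$ and vanishes on every flat segment. For cocoercive $F$, the same equivalence holds without the restriction $\sum\lambda_n^2<\infty$.*

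*In each case the limit solves (1.3).*

*Proof.* Part (a) follows from Theorems 2.2 and 2.3. Necessity in (b) follows from Theorem 2.3.

For sufficiency in (b), suppose first that $F$ has no zero in $C$. Then $C$ contains no flat segment, and Theorem 2.2 applies.

Now let $p\in C$ satisfy $Fp=0$. By Theorem 2.1 and Lemma 1.6 with $K=\{p\}$, there is $q\in L$ with $\langle Fq,q-p\rangle\le0$. Suppose that $Fq\ne0$. Then $[p,q]$ is not flat. Pseudomonotonicity gives $\langle Fu,u-p\rangle\ge0$ for every $u$, so $\langle Fu,q-u\rangle>0$ for some $u$ strictly between $p$ and $q$. Lemma 1.8 then yields $\langle Fq,q-p\rangle>0$, a contradiction.

Thus $Fq=0$, and so $\langle Fy_n,y_n-q\rangle\ge0$. By (1.8),

$$\|x_{n+1}-q\|^2\le\|x_n-q\|^2+Mt_n^2.$$

If $\sum t_n^2<\infty$, then $\|x_n-q\|$ converges. If $F$ is cocoercive, then $\langle Fy_n,y_n-q\rangle\ge\nu\|Fy_n\|^2$, and (1.8) shows that $\|x_n-q\|$ is eventually nonincreasing. In either case $x_n\to q$, since $q\in L$. □

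**Corollary 2.5.** *Let $f:H\to\mathbb R$ be convex with Lipschitzian gradient $F$. Every bounded orbit converges strongly, necessarily to a minimizer of $f$ on $C$, if and only if both of the following hold:*

(i) *$u_j\rightharpoonup u$ and $f(u_j)\to f(u)$ imply $u_j\to u$;*

(ii) *every segment on which $f$ is constant consists of global minimizers.*

*Proof.* By [12, Theorem 18.15], $F$ is cocoercive and

$$\|Fx-Fu\|^2\le2k\big(f(x)-f(u)-\langle Fu,x-u\rangle\big).\tag{2.15}$$

Let $u_j\rightharpoonup u$. If $f(u_j)\to f(u)$, then (2.15) gives $Fu_j\to Fu$, so $\langle Fu_j,u_j-u\rangle\to0$. Conversely, if $\limsup\langle Fu_j,u_j-u\rangle\le0$, then convexity and weak lower semicontinuity give $f(u_j)\to f(u)$. Thus (i) is equivalent to $(S_+)$.

The flat segments are exactly those on which $f$ is constant. Now apply Theorem 2.4(b). □

For instance, let $f(x)=\|Sx-u\|^2$ with $S\ne0$ bounded and linear. Condition (ii) forces $S$ to be injective, and then (i) forces it to be bounded below. For such least squares functions, strong monotonicity of $F$ is therefore necessary.

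Our last result shows that the $C^1$ assumption cannot be removed from Theorems 2.3(iii) and 2.4(a). The proof uses the Moreau envelope as a Lyapunov function, as in [19], and a standard argument on critical values [20].

**Example 2.6.** *Let $H=\mathbb R^2\times H'$, where $H'$ is a Hilbert space. Let $\psi:\mathbb R\to\mathbb R$ have a $1$-Lipschitzian derivative that is monotone on no interval. Put*

$$f(s,v,w)=v-\psi(s)+\tfrac12\|w\|^2,\qquad F=\nabla f=(-\psi'(s),1,w).$$

*Then $F$ has no zeros and is not quasimonotone, but every bounded orbit converges strongly.*

For such a function one can take $\psi''=\pm1$ almost everywhere, with each sign occurring on a set of positive measure in every interval.

*Proof.* Choose $s<s'$ and $\sigma$ with $\psi'(s)<\sigma<\psi'(s')$. The points $x=(s,0,0)$ and $y=(s',\sigma(s'-s),0)$ satisfy (2.13), so $F$ is not quasimonotone. It is $1$-Lipschitzian and of class $(S_+)$, so Theorem 2.1(i) applies to a bounded orbit.

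If $x=(s,v,w)$ solves (1.3) and $x'=(s',v',w')\in C$, then

$$f(x')-f(x)\ge\tfrac12\|w'-w\|^2-\big[\psi(s')-\psi(s)-\psi'(s)(s'-s)\big].\tag{2.16}$$

For two solutions this gives $|f(x')-f(x)|\le\frac12(s'-s)^2$. Hence the values of $f$ at solutions form a set of measure zero.

Let $\phi(x)=\min_{p\in C}\{f(p)+\|x-p\|^2\}$. The expression minimized is strongly convex, so its minimizer $\hat x$ is unique and depends continuously on $x$. A point $z\in C$ solves (1.3) exactly when $\hat z=z$, and then $\phi(z)=f(z)$. For every $z\in C$,

$$\langle Fz,z-\hat z\rangle\ge f(z)-f(\hat z)-\tfrac12\|z-\hat z\|^2\ge\tfrac12\|z-\hat z\|^2.$$

Apply (1.8) with $p=\hat x_n$, and use (2.1). If $z\in L$ is not a solution, we obtain $\delta,\gamma>0$ such that, for all large $n$,

$$\|x_n-z\|<\delta\ \Longrightarrow\ \phi(x_{n+1})\le\phi(x_n)-\gamma t_n.\tag{2.17}$$

Suppose that $\liminf\phi(x_n)<\xi<\limsup\phi(x_n)$. Then $\phi(x_n)\le\xi<\phi(x_{n+1})$ infinitely often. A cluster point $z$ of these iterates has $\phi(z)=\xi$, and it is a solution by (2.17). This cannot hold for an interval of values $\xi$. Therefore $\phi(x_n)$ converges.

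Suppose next that $z\in L$ is not a solution. By Lemma 1.6 the orbit does not converge to $z$. Decreasing $\delta$, we may assume that it passes infinitely often from the ball of radius $\delta/2$ about $z$ to the outside of the ball of radius $\delta$. By (1.7), the sum of the $t_n$ during each passage is at least $\delta/(2M)$. By (2.17), each late passage lowers $\phi$ by a fixed amount. This contradicts the convergence of $\phi(x_n)$.

Thus $L$ is a connected set of solutions on which $f$ is constant. By (2.16), $\psi$ is convex on the interval formed by the first coordinates of the points of $L$. That interval must be a single point. Then (2.16) shows that $w$ is constant on $L$, and hence so is $v$. So $L$ is a singleton and the orbit converges. □

*Remark 2.7.* The proof of Theorem 2.3(ii) works for any one prescribed sequence (1.4). The proof of Theorem 2.1(ii) chooses its own steps, most of which are zero, and we do not claim that $(S_+)$ is necessary for each prescribed sequence. For mappings that vanish on a segment and are not pseudomonotone, Theorem 2.3 gives necessary conditions, but we have no exact criterion for convergence.
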